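\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\RR}{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Robust Contracting in Compact Contract Spaces:\\ A Short Existence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Backhoff-Veraguas, Beissner and Horst that, under adverse selection and ambiguity about the agent's type, optimal menus and optimal mechanisms exist and have the same value. The contract space is compact and need not be metrizable, the type space is Hausdorff, and the priors are regular. The agent's utility is jointly continuous, the principal's is jointly upper semicontinuous and bounded above, and some contract is acceptable to all types. These hypotheses contain both cases of the original theorem. The proof puts no topology on menus. It rests on Tychonoff's theorem and the definition of the Lebesgue integral.
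\end{abstract}

\section{Introduction}

We study the existence of optimal contracts for a principal who faces a privately informed agent and is unsure how his type is distributed. Backhoff-Veraguas, Beissner and Horst \cite{BBH} proved that an optimal menu and an optimal mechanism exist, and are equally good for the principal, on an arbitrary compact Hausdorff contract space. They assume a continuous utility for the agent, an upper semicontinuous utility for the principal, a set of regular priors, and a contract that every type accepts. In addition, either the type space is compact or the principal's utility is bounded. We prove both cases by one short argument.

The proof in \cite{BBH} follows Page \cite{Page} in optimizing over closed sets of contracts. It equips these sets with the Fell topology, proves that the resulting space is compact, and studies how the agent's utility, the agent's choice and the principal's expected utility vary on it. We work with the mechanisms themselves. Each incentive constraint involves only two types, so the feasible mechanisms are compact under pointwise convergence. The principal's payoff is not upper semicontinuous in this topology, but it becomes so after one modification: \emph{she may replace the contract of a type by any contract that he likes as much and that no type strictly prefers to his own}. The permitted replacements are described by a closed system of inequalities. The modified payoff is then an infimum of finite sums of upper semicontinuous functions, and therefore has a maximum.

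The ingredients have precedents in two lines of work. The first takes limits of menus in the Hausdorff metric; see \cite{Page}, \cite{MP} and the short proof of Carlier and Zhang \cite{CZ}. The second takes limits of the agent's indirect utility; see Carlier \cite{Carlier}, N\"oldeke and Samuelson \cite{NS}, and the recent elementary proof of Hart and Nisan \cite{HN} for the sale of finitely many goods. We borrow two ideas from the second line. The menu that we attach to a mechanism is the analogue, without transfers, of the tariff conjugate to an indirect utility in \cite{Carlier,NS}. That ties should be broken in the principal's favor after passing to the limit is the key step in \cite{HN}, which uses the seller-favorable mechanisms of \cite{HR}. Both lines extract convergent subsequences, which need not exist under the hypotheses of \cite{BBH}. Our contribution is to show that the product topology on mechanisms suffices under those hypotheses.

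Section \ref{sec:examples} gives two examples that explain the design of the proof. Section \ref{sec:model} states the theorem and the steps leading to it, and Section \ref{sec:app} deduces the abstract existence results of \cite{BBH}. Section \ref{sec:concl} compares the proofs. Appendix \ref{app:abstract} proves two elementary facts, and Appendix \ref{app:proofs} contains the remaining proofs.

\section{Motivating Examples}\label{sec:examples}

In both examples $\Theta$ is the type space, $C$ is the contract space, $U$ and $V$ are the utilities of the agent and the principal, and the reservation utility is zero. The proofs do not depend on the examples.

\subsection{An indifferent agent}\label{ex:ties}

Let $\Theta=[0,1]$ carry Lebesgue measure as the only prior, and let $C=\{0,1\}$, $U\equiv0$ and $V(\theta,c)=c$. Every map from $\Theta$ to $C$ is a feasible mechanism. A mechanism that equals $1$ outside a finite set is worth $1$ to the principal. Such mechanisms accumulate pointwise at the zero mechanism, which is worth $0$. Thus her payoff is not upper semicontinuous, and it does not help to evaluate each mechanism by offering its range as a menu.

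However, the contract $1$ can be added to the range of the zero mechanism without making any type better off. This restores the value $1$. The example suggests evaluating a mechanism by the \emph{largest} menu consistent with it.

\subsection{A model without convergent subsequences}\label{ex:seq}

Let $\Theta$ be the set of binary sequences with the discrete topology, let $C=\{0,1\}^\Theta$ have the product topology, and let $U(\theta,c)=c(\theta)$. Then $C$ is compact and $U$ is jointly continuous, so with a bounded upper semicontinuous $V$ the model falls under \cite[Proposition 4]{BBH}. Define $c_n\in C$ by $c_n(\theta)=\theta_n$. The constant mechanism $c_n$ is feasible and gives type $\theta$ the utility $\theta_n$. For every subsequence $(n_k)$ there is a type for whom $\theta_{n_k}$ alternates between $0$ and $1$. Hence no subsequence of the indirect utilities converges pointwise.

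\section{The Abstract Contracting Problem}\label{sec:model}

The data are topological spaces $\Theta$ of types and $C$ of contracts, utilities $U,V:\Theta\times C\to\RR$ of the agent and the principal, a reservation utility $\underline u:\Theta\to\RR$, a non-empty set $\mathbb K$ of Borel probability measures on $\Theta$, and a penalty $\alpha:\mathbb K\to\RR$. The following conditions are in force in this section.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(a)] $C$ is compact and $\Theta$ is Hausdorff.
\item[(b)] $U$ is jointly continuous.
\item[(c)] $V$ is jointly upper semicontinuous and bounded above.
\item[(d)] Some $c^*\in C$ satisfies $U(\theta,c^*)\ge\underline u(\theta)$ for all $\theta\in\Theta$.
\item[(e)] Each $\kappa\in\mathbb K$ is regular, that is, $\kappa(B)=\sup\{\kappa(K):K\subset B\text{ compact}\}$ for every Borel set $B$.
\end{enumerate}
\end{assumption}

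\subsection{Mechanisms}

Let $M$ be the set of all maps $\varphi:\Theta\to C$, measurable or not, that are individually rational and incentive compatible:
\begin{equation}\label{eq:M}
U(\theta,\varphi(\theta))\ge\underline u(\theta)
\quad\text{and}\quad
U(\theta,\varphi(\theta))\ge U(\theta,\varphi(t))
\qquad\text{for all }\theta,t\in\Theta.
\end{equation}
We give $M$ the product topology inherited from $C^\Theta$.

\begin{lemma}\label{lem:M}
The space $M$ is non-empty and compact.
\end{lemma}

\subsection{Agent}

By a \emph{menu} we mean a non-empty closed set $D\subset C$. The best choices of type $\theta$ from $D$ form the set
\[
\Phi(\theta,D):=\argmax_{d\in D}U(\theta,d),
\]
which is non-empty because $D$ is compact. Let $T$ be the set of menus with $\max_{d\in D}U(\theta,d)\ge\underline u(\theta)$ for all $\theta$. To $\varphi\in M$ we attach the contracts that no type strictly prefers to his own:
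\[
D_\varphi:=\{c\in C:\ U(t,c)\le U(t,\varphi(t))\text{ for all }t\in\Theta\}.
\]

\begin{proposition}\label{prop:agent}
If $\varphi\in M$, then $D_\varphi\in T$ and $\varphi(\theta)\in\Phi(\theta,D_\varphi)$ for all $\theta$. Moreover, the set
\[
\Gamma:=\{(\varphi,\theta,c):\ c\in\Phi(\theta,D_\varphi)\}
\]
is closed in $M\times\Theta\times C$.
\end{proposition}

\subsection{Principal}

As in \cite{BBH}, ties within a menu are resolved in the principal's favor, and a mechanism is admissible if her payoff from it is measurable. Thus we put
\[
V^*(\theta,D):=\sup_{c\in\Phi(\theta,D)}V(\theta,c),
\qquad
\hat M:=\{\varphi\in M:\ V(\cdot,\varphi(\cdot))\text{ is Borel}\}.
\]
Proposition \ref{prop:agent} passes from mechanisms to menus. The next statement goes in the other direction.

\begin{proposition}\label{prop:principal}
If $D\in T$, then $V^*(\cdot,D)$ is Borel, and there is $\varphi\in\hat M$ such that $\varphi(\theta)\in\Phi(\theta,D)$ and $V(\theta,\varphi(\theta))=V^*(\theta,D)$ for all $\theta$.
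\end{proposition}

Evaluating $\varphi$ through $D_\varphi$ removes the discontinuity seen in Section \ref{ex:ties}.

\begin{proposition}\label{prop:usc}
For each $\kappa\in\mathbb K$, the function
\[
M\ni\varphi\longmapsto\int_\Theta V^*(\theta,D_\varphi)\,\mathrm d\kappa(\theta)\in[-\infty,\infty)
\]
is upper semicontinuous.
\end{proposition}

\subsection{On optimal menus and mechanisms}

The principal has variational preferences in the sense of \cite{MMR}. She assigns to a Borel function $g:\Theta\to\RR$ that is bounded above the value
\[
I(g):=\inf_{\kappa\in\mathbb K}\left\{\int_\Theta g\,\mathrm d\kappa+\alpha(\kappa)\right\}\in[-\infty,\infty).
\]

\begin{theorem}\label{thm}
Under Assumption \ref{ass},
\[
\max_{D\in T}\,I\big(V^*(\cdot,D)\big)\;=\;\max_{\varphi\in\hat M}\,I\big(V(\cdot,\varphi(\cdot))\big).
\]
The maxima are attained at a menu $D^*$ and a mechanism $\varphi^*$ such that $\varphi^*(\theta)\in\Phi(\theta,D^*)$ and $V(\theta,\varphi^*(\theta))=V^*(\theta,D^*)$ for every $\theta\in\Theta$.
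\end{theorem}

\section{Applications}\label{sec:app}

\subsection{The original theorem revisited}

In \cite{BBH}, the space $C$ is compact Hausdorff, $\Theta$ is Hausdorff, $V$ is jointly upper semicontinuous, and conditions (b), (d) and (e) hold. Theorem 3 there assumes in addition that $\Theta$ is compact, in which case $V$ attains a maximum on $\Theta\times C$. Proposition 4 there assumes instead that $V$ is bounded. In either case Assumption \ref{ass} is satisfied. Theorem \ref{thm} therefore gives the optimal menu of these two results, the optimal mechanism of \cite[Theorem 4]{BBH}, and the equivalence of delegated and centralized contracting.

\subsection{The worst-case criterion}

Since Theorem \ref{thm} allows a discrete type space, it also yields \cite[Proposition 5]{BBH}.

\begin{corollary}\label{cor}
Let $\Theta$ be a non-empty set and $C$ a compact space. Suppose that $U(\theta,\cdot)$ is continuous and $V(\theta,\cdot)$ is upper semicontinuous for each $\theta$, and that Assumption \ref{ass}(d) holds. Then $D\mapsto\inf_{\theta\in\Theta}V^*(\theta,D)$ attains its maximum on $T$.
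\end{corollary}

\section{Concluding Remarks}\label{sec:concl}

We obtained optimal contracts by maximizing one upper semicontinuous function on a closed subset of $C^\Theta$. This shortens each of the three stages of the proof in \cite{BBH}.

The first stage there introduces the Fell topology and derives its compactness from Alexander's subbase theorem. Here compactness is immediate from Tychonoff's theorem, and menus need no topology. The second stage proves that the agent's indirect utility is continuous and his choice upper hemicontinuous. It uses Berge's maximum theorem, the closed graph theorem for correspondences, and the agreement of Fell and Kuratowski--Painlev\'e convergence of nets. Here the inequalities \eqref{eq:key} below replace all of this. The third stage treats the integral by continuous majorants, a monotone convergence theorem for nets and a uniform continuity argument, followed by a truncation when $\Theta$ is not compact. Here the single formula \eqref{eq:sum} covers both cases.

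Two elementary steps are shared with \cite{BBH} and are proved again below. One is that maximization over a compact set preserves upper semicontinuity. The other is that a mechanism may be chosen from a menu type by type, because only the principal's payoff has to be measurable.

The short proofs in \cite{CZ} and \cite{HN} concern different theorems. They treat a single prior and metrizable contract spaces, which they do not require to be compact. Their arguments rest on a subsequence along which the indirect utilities converge pointwise, and Section \ref{ex:seq} shows that this step is unavailable in the present setting.

\appendix

\section{Abstract Results}\label{app:abstract}

Both facts in this appendix are standard. The first is the upper semicontinuous half of the maximum theorem \cite{Berge}. The second restates the definition of the integral for a regular measure.

\subsection{Maxima over a compact space}

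\begin{lemma}\label{lem:max}
Let $X$ be a topological space, $Z$ a compact space, and $f:X\times Z\to\RR$ upper semicontinuous. Let $F\subset X\times Z$ be closed, with non-empty sections $F_x=\{z:(x,z)\in F\}$. Then $m(x):=\max_{z\in F_x}f(x,z)$ exists and is upper semicontinuous in $x$.
\end{lemma}

\begin{proof}
The maximum exists because $F_x$ is compact. If $m(x)<r$, then the closed set $F\cap\{f\ge r\}$ misses $\{x\}\times Z$. So each point of $\{x\}\times Z$ lies in an open rectangle that misses this set. Finitely many of these rectangles cover $\{x\}\times Z$, and the intersection of their first factors is a neighborhood of $x$ on which $m<r$.
\end{proof}

\subsection{The integral as an infimum of finite sums}

\begin{lemma}\label{lem:int}
Let $\kappa$ be a regular Borel probability measure on a Hausdorff space $\Theta$, and let $g:\Theta\to(-\infty,0]$ be Borel. Then
\[
\int_\Theta g\,\mathrm d\kappa=\inf_{(K_i)}\ \sum_i\kappa(K_i)\,\sup_{K_i}g,
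\]
where $(K_i)$ ranges over the finite families of pairwise disjoint non-empty compact subsets of $\Theta$, and the empty sum is $0$.
\end{lemma}

\begin{proof}
Since $g\le0$, each sum is the integral of a simple function lying above $g$, which gives ``$\le$''. Conversely, let $r>\int g\,\mathrm d\kappa$. By the definition of the integral of $-g$, there are finitely many disjoint Borel sets $B_i$ and numbers $a_i\le0$ such that $g\le a_i$ on $B_i$ and $\sum_i\kappa(B_i)a_i<r$. By regularity, the strict inequality persists when the $B_i$ are replaced by suitable compact sets $K_i\subset B_i$. After discarding the empty ones, we get $\sum_i\kappa(K_i)\sup_{K_i}g\le\sum_i\kappa(K_i)a_i<r$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:M}]
The constant map $c^*$ belongs to $M$. For fixed $\theta$ and $t$, both sides of each inequality in \eqref{eq:M} are continuous in $\varphi$. Hence $M$ is closed in $C^\Theta$, which is compact by Tychonoff's theorem.
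\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:agent}]
The set $D_\varphi$ is closed, and by incentive compatibility it contains every $\varphi(t)$. By definition, no contract in $D_\varphi$ is better for type $\theta$ than $\varphi(\theta)$. So $\varphi(\theta)\in\Phi(\theta,D_\varphi)$, and individual rationality of $\varphi$ gives $D_\varphi\in T$.

We claim that $(\varphi,\theta,c)\in\Gamma$ if and only if
\begin{equation}\label{eq:key}
U(t,c)\le U(t,\varphi(t))
\quad\text{and}\quad
U(\theta,\varphi(t))\le U(\theta,c)
\qquad\text{for all }t\in\Theta.
\end{equation}
The first family of inequalities says that $c\in D_\varphi$. For such a $c$ to be a best choice of type $\theta$, the second family is necessary because every $\varphi(t)$ lies in $D_\varphi$. It is sufficient because $t=\theta$ compares $c$ with the best choice $\varphi(\theta)$. This proves the claim.

For fixed $t$, the mechanism enters \eqref{eq:key} only through the coordinate $\varphi(t)$, so all four terms are continuous in $(\varphi,\theta,c)$. Thus $\Gamma$ is an intersection of closed sets.
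\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:principal}]
The set
\[
\{(\theta,c)\in\Theta\times D:\ U(\theta,d)\le U(\theta,c)\text{ for all }d\in D\}
\]
is closed in $\Theta\times C$, and its sections are the non-empty sets $\Phi(\theta,D)$. By Lemma \ref{lem:max}, the function $V^*(\cdot,D)$ is upper semicontinuous, hence Borel, and for each $\theta$ we can choose $\varphi(\theta)\in\Phi(\theta,D)$ with $V(\theta,\varphi(\theta))=V^*(\theta,D)$. Every type receives a best choice from the same menu $D\in T$, so \eqref{eq:M} holds. Therefore $\varphi\in\hat M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:usc}]
After subtracting a constant we may assume that $V\le0$. For a non-empty compact set $K\subset\Theta$, put
\[
v_K(\varphi):=\sup_{\theta\in K}V^*(\theta,D_\varphi)
=\sup\{V(\theta,c):\ (\theta,c)\in K\times C,\ (\varphi,\theta,c)\in\Gamma\}.
\]
Since $\Gamma$ is closed, Lemma \ref{lem:max} with $X=M$ and $Z=K\times C$ shows that $v_K$ is real-valued and upper semicontinuous. The function $V^*(\cdot,D_\varphi)$ is Borel by Propositions \ref{prop:agent} and \ref{prop:principal}, so Lemma \ref{lem:int} gives
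\begin{equation}\label{eq:sum}
\int_\Theta V^*(\theta,D_\varphi)\,\mathrm d\kappa(\theta)=\inf_{(K_i)}\ \sum_i\kappa(K_i)\,v_{K_i}(\varphi).
\end{equation}
The families $(K_i)$ do not depend on $\varphi$. Finite sums with non-negative weights and arbitrary infima preserve upper semicontinuity, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
By Proposition \ref{prop:usc}, the function $J(\varphi):=I(V^*(\cdot,D_\varphi))$ is an infimum of upper semicontinuous functions on $M$. By Lemma \ref{lem:M} it has a maximizer $\psi$. Let $D^*:=D_\psi\in T$, and let $\varphi^*\in\hat M$ be the mechanism that Proposition \ref{prop:principal} provides for $D^*$. Both have the value $J(\psi)$.

For any $\varphi\in\hat M$, Proposition \ref{prop:agent} gives $V(\theta,\varphi(\theta))\le V^*(\theta,D_\varphi)$ for all $\theta$, and hence
\[
I\big(V(\cdot,\varphi(\cdot))\big)\le J(\varphi)\le J(\psi).
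\]
So $\varphi^*$ is optimal. By Proposition \ref{prop:principal}, every menu in $T$ has the same value as some mechanism in $\hat M$. So $D^*$ is optimal as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Give $\Theta$ the discrete topology, let $\mathbb K$ consist of all Dirac measures, set $\alpha=0$, and replace $V$ by $\arctan V$. Then Assumption \ref{ass} holds, and Theorem \ref{thm} yields a menu that maximizes $\inf_\theta\arctan V^*(\theta,D)$ over $T$. As $\arctan$ is continuous and strictly increasing on $[-\infty,\infty]$, the same menu maximizes $\inf_\theta V^*(\theta,D)$.
\end{proof}

\end{document}
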